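# When Identifiers Matter: Three Phases of the Independent Prior in First-Order Bayesian Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

In first-order Bayesian logic, the values of functions are drawn from an arbitrary strictly positive distribution on entity identifiers. This paper asks whether these weights can be seen in the resulting world once the identifiers are erased. The question is answered for finite vocabularies under the independent prior, in which all function values and atomic truth-values are drawn independently and no satisfiability constraints are imposed. Every choice of weights falls into one of three phases, determined by the number of distinct values in a sample from the weights. For *light* weights, the world is almost surely isomorphic to a member of a fixed countable list. Every member has positive probability, so no identifier-free evidence can rule out one light choice in favor of another. For *critical* and *heavy* weights, almost surely every entity has an existential definition, and the true sentences determine the weights up to rearrangement. Critical worlds are locally finite, whereas heavy worlds are generated by a single entity. For one binary function and weights asymptotic to $c/j^2$, the transition occurs at $c=1/\pi$. The main tool is an exact distributional identity that extends the classical correspondence between random mappings and the birthday problem to functions of any arity.

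**Keywords:** first-order Bayesian logic, multi-entity Bayesian network, random algebra, occupancy problem, phase transition, identifiability

## 1 Introduction

A prior over the interpretations of a first-order language must say how predicates and functions are chosen. For a predicate there is a natural default: toss a coin for each tuple. For a function on a countably infinite domain there is no uniform choice of value. Laskey (2006, Section 5.2) deals with this in her multi-entity Bayesian networks (MEBN) by labeling the entities with identifiers and fixing a strictly positive distribution on the labels. The labels are not meant to carry information, and nothing beyond positivity is asked of their weights.

Does the choice of weights matter? Suppose the labels are erased, and a reasoner is told the truth-value of every sentence that does not mention an identifier. Can the reasoner tell the entities apart, or recover the weights?

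The corresponding question for predicates has a classical answer. Independent coin tosses almost surely produce one and the same structure up to isomorphism, whatever the bias of the coin (Erdős and Rényi, 1963; Gaifman, 1964). This paper shows that functions behave differently. Consider a single binary function, such as Laskey's *Manager*$(d,y)$, with independent values drawn from the weights

$$w_j=\frac{c}{(j+c-1)(j+c)},\qquad j=1,2,\dots, \tag{1}$$

where $c>0$. The following statements hold almost surely.

- If $c<1/\pi$, the world is determined up to isomorphism by a finite substructure, its *core*. No entity outside the core is definable. The possible worlds are the same for all such $c$.
- If $c=1/\pi$, every entity is definable and the true sentences determine the weights. Every finite set of entities generates a finite substructure.
- If $c>1/\pi$, every entity is again definable and the weights are again determined, but a single entity generates the whole world.

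The same trichotomy is proved for all strictly positive weights and all finite vocabularies containing a function of positive arity. It yields a complete answer to the question of which pairs of weights can be separated with certainty by identifier-free evidence.

The results concern the independent prior. Laskey's construction starts from this distribution and then imposes satisfiability constraints. The constrained distribution is not analyzed here.

Section 2 defines the prior and recalls facts about sampling. Section 3 introduces the core and gives its exact distribution. Section 4 describes the phases and locates the threshold. Section 5 draws the consequences for learning. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs appear in the appendix.

## 2 Random Worlds

### 2.1 The Independent Prior

Fix a finite vocabulary $\mathcal L$. Predicates have positive arity, and constants are treated as functions of arity zero. Let $k$ be the largest arity of a function symbol, assumed to be at least 1, and let $r$ be the number of function symbols of arity $k$. The entity identifiers are $\mathbb N=\{1,2,\dots\}$, and $[R]=\{1,\dots,R\}$. A *world* is an $\mathcal L$-structure with domain $\mathbb N$. A *sentence* is a first-order sentence of $\mathcal L$ with equality; in particular, it mentions no identifiers.

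A *cell* is a function symbol together with a tuple of arguments, and an *atom* is a predicate symbol together with a tuple of arguments. A cell or atom is *over* a set $S$ if all its arguments lie in $S$. The number of cells over a set of size $n$ is

$$m(n)=\sum_f n^{\operatorname{arity}(f)}=rn^k+O(n^{k-1}).$$

The set of values taken by the cells over $S$ is written $V(S)$. The substructure generated by $A$ is written $\langle A\rangle$. A world is *locally finite* if $\langle A\rangle$ is finite whenever $A$ is.

***Definition 1*:** Let $w=(w_1,w_2,\dots)$ be strictly positive *weights* summing to 1, and let $0<\rho<1$. Under the *independent prior* $P_w$, each cell takes value $j$ with probability $w_j$, each atom is true with probability $\rho$, and all these choices are independent. ■

This is the generative distribution of a MEBN theory in which each symbol has its own fragment, with no parents and no context constraints. Laskey writes $\pi_j$ for $w_j$. The parameter $\rho$ is fixed throughout.

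### 2.2 Sampling from the Weights

Let $X_1,X_2,\dots$ be independent draws from $w$. Let $D_t$ be the number of distinct values among the first $t$ draws, and put

$$\Psi(t)=\sum_j\left(1-e^{-tw_j}\right).$$

The following facts go back to Karlin (1967). They are used in the form given by Gnedin, Hansen and Pitman (2007, Section 3 and Propositions 2, 3 and 17).

U1: $\Psi(t)=o(t)$, and $D_t/\Psi(t)\to1$ almost surely.

U2: If $\Psi(2t)-\Psi(t)\to\infty$, then $(D_t-\Psi(t))/\sqrt{\Psi(2t)-\Psi(t)}$ converges in distribution to a standard normal variable.

U3: If $w_j\sim cj^{-\alpha}$ with $\alpha>1$, then $\Psi(t)\sim\Gamma(1-1/\alpha)(ct)^{1/\alpha}$.

## 3 The Core of a World

***Definition 2*:** Let $A$ be a finite set of entities in a world.

*2a.* A finite set $S$ is *supported over* $A$ if $A\subseteq S\subseteq A\cup V(S)$. It is *self-supporting* if it is supported over the empty set.

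*2b.* $K(A)$ is the union of all sets supported over $A$. The set $A$ is *closed* if $K(A)=A$.

*2c.* The *core* is $K=K(\varnothing)$. The union of all self-supporting sets of size at most $n$ is written $K_n$. ■

For example, if *Manager*$(1,1)=2$ and *Manager*$(1,2)=1$, then $\{1,2\}$ is self-supporting. If *Manager*$(7,4)=4$, then $4\in K(\{7\})$, even though 7 need not generate 4. Support, unlike generation, may be circular. The property $x\in K_n$ is expressed by an existential formula.

Four properties of $K(A)$ will be used repeatedly.

K1: If $S$ and $S'$ are supported over $A$, so are $S\cup S'$ and $S\cup V(S)$. Hence $K(A)$ is a substructure.

K2: If $A\subseteq B$, then $K(A)\subseteq K(B)$. Indeed, if $S$ is supported over $A$, then $S\cup B$ is supported over $B$.

K3: If $K(A)$ is finite, it is supported over $A$, by K1. It is then closed, because any set supported over $K(A)$ is supported over $A$.

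K4: Overwriting some cells with values in $A$ cannot enlarge $K(A)$. Indeed, a set supported over $A$ after the change owes its elements outside $A$ to cells that were not overwritten.

The sets $\langle A\rangle$ and $K(A)$ depend on an infinite table, but their distributions can be read off a single sequence of draws.

***Definition 3*:** For finite $A$, put $U_n(A)=A\cup\{X_1,\dots,X_{m(n)}\}$ and $U_\infty(A)=\bigcup_nU_n(A)$. The *first* and *last passage times* are

$$\tau(A)=\inf\{n\ge|A|:|U_n(A)|\le n\},\qquad \lambda(A)=\sup\{n\ge|A|:|U_n(A)|\ge n\}.$$

Either may be infinite. ■

***Theorem 1*:** For every finite $A$, under $P_w$:

*1a.* $\langle A\rangle$ has the same distribution as $U_{\tau(A)}(A)$.

*1b.* $K(A)$ has the same distribution as $U_{\lambda(A)}(A)$. ■

Theorem 1 is proved in Section A.1. Part 1*a* is a standard exploration argument, and the substance lies in part 1*b*. For a single unary function, the core is the set of cyclic points, and 1*b* says that it is distributed as the set of values drawn before the first repeat. This case is classical (Joyal, 1981; Pitman, 2001). Since $U_\infty(A)=\mathbb N$ almost surely, the theorem shows that $K(A)$ is almost surely either finite or the whole world.

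## 4 The Three Phases

### 4.1 Structure of the World

Theorem 1 suggests comparing $n$ with the number of distinct values among $m(n)$ draws.

***Definition 4*:** Put $W_n=D_{m(n)}-n$. Relative to $\mathcal L$, the weights are:

*4a.* *light* if almost surely $W_n<0$ for all large $n$;

*4b.* *critical* if almost surely $W_n=0$ for infinitely many $n$;

*4c.* *heavy* if almost surely $W_n>0$ for all large $n$. ■

Exactly one of these holds. Since $W_{n+1}\ge W_n-1$, the sequence cannot pass from positive to negative without visiting zero, so the three events partition the sample space. Each event is invariant under finite permutations of the draws, so each has probability 0 or 1 by the Hewitt–Savage zero-one law. If $k=1$, all weights are light, by U1.

Call a finite nonempty $\mathcal L$-structure *surjective* if each of its elements is the value of one of its cells. A finite nonempty core is surjective, by K1 and K3.

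***Theorem 2*:** There are pairwise non-isomorphic worlds $M_C$, indexed by the isomorphism types $C$ of surjective structures and depending only on $\mathcal L$, such that the following hold under $P_w$.

*2a.* If $w$ is light, then almost surely the core is a surjective structure $C$ and the world is isomorphic to $M_C$. Every $C$ occurs with positive probability. In $M_C$, each entity outside the core has an infinite orbit under automorphisms.

*2b.* If $w$ is critical or heavy, then almost surely $K=\mathbb N$ and every entity is defined by an existential formula without parameters. In particular, the world almost surely has no nontrivial automorphism. Every isomorphism class has probability zero.

*2c.* If $w$ is light or critical, the world is almost surely locally finite. If $w$ is heavy, it is almost surely generated by a single entity. ■

The proof occupies Sections A.2 and A.3. The almost sure conclusions persist after conditioning on any findings of positive probability, including findings that mention identifiers.

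### 4.2 Locating the Threshold

***Theorem 3*:** Suppose $k\ge2$, and put

$$c^*=\frac{1}{r\,\Gamma(1-1/k)^k}.$$

*3a.* Let $\ell^-$ and $\ell^+$ be the lower and upper limits of $\Psi(m(n))/n$. The weights are light if $\ell^+<1$, heavy if $\ell^->1$, and critical if $\ell^-<1<\ell^+$.

*3b.* Suppose $w_j\sim cj^{-\alpha}$ with $c>0$ and $\alpha>1$. The weights are light if $\alpha>k$, or if $\alpha=k$ and $c<c^*$. They are heavy if $\alpha<k$, or if $\alpha=k$ and $c>c^*$.

*3c.* If $w_j=c^*j^{-k}(1+O(j^{-1/2}))$, the weights are critical. ■

The proof is in Section A.4. For $k=2$ and $r=1$, the constant is $c^*=1/\Gamma(1/2)^2=1/\pi$. The weights (1) equal $cj^{-2}(1+O(1/j))$, so they pass through all three phases as described in the introduction. Two familiar choices fall on opposite sides: for one binary function, $w_j=2^{-j}$ is light and $w_j=1/(j(j+1))$ is heavy.

## 5 Evidence and Learning

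Let $\mathcal S$ be the $\sigma$-field on worlds generated by the sentences. It represents everything that can be learned from findings that mention no identifiers.

***Theorem 4*:** Let $w$ and $w'$ be weights.

*4a.* If both are light, then $P_w$ and $P_{w'}$ have the same null sets in $\mathcal S$, and indeed among all isomorphism-invariant events.

*4b.* If $w$ is not light, there is a sequence of $\mathcal S$-measurable estimators, not depending on $w$, that converges $P_w$-almost surely to the decreasing rearrangement of $w$.

*4c.* If at least one of $w,w'$ is not light, then $P_w$ and $P_{w'}$ agree on $\mathcal S$ when $w'$ is a rearrangement of $w$. Otherwise they are mutually singular on $\mathcal S$.

*4d.* There is a set of worlds, of probability 1 for all weights, in which any two worlds satisfying the same existential sentences are isomorphic. ■

The proof is in Section A.5. Part 4*d* shows that the failure of learning in the light phase is not due to any weakness of first-order logic. The sentences already reveal the whole isomorphism type.

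Laskey's mixture theories provide a way to express uncertainty about the weights. Theorem 4 determines what happens to this uncertainty.

***Corollary 5*:** Let $w^{(1)},w^{(2)},\dots$ be weights, no two of which are rearrangements of each other, with positive prior probabilities $p_1,p_2,\dots$. Condition successively on the truth-values of all sentences, in any fixed order. Then, almost surely:

*5a.* If the true component is not light, its posterior probability tends to 1.

*5b.* If the true component is light and the core is $C$, the posterior probability of each non-light component tends to 0. That of each light component $i$ tends to a positive limit proportional to $p_iP_{w^{(i)}}(K\cong C)$.

***Proof*:** By martingale convergence, the posterior tends to the posterior given $\mathcal S$. By 4*c*, each non-light component is carried by an event of $\mathcal S$ that is null for all the other components. The event $K\cong C$ belongs to $\mathcal S$, since it says that $K_n\cong C$ for all large $n$. By Theorem 2 it is an atom of $\mathcal S$ under the mixture, with positive probability under exactly the light components. Bayes' rule gives the limit. ■

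The phase can itself be read off two sentences.

***Corollary 6*:** Suppose $k\ge2$. There are sentences $\theta_1,\theta_2$, depending only on $\mathcal L$, such that $(P_w(\theta_1),P_w(\theta_2))$ equals $(0,1)$ for light weights, $(1,1)$ for critical weights, and $(1,0)$ for heavy weights.

***Proof*:** Take $f$ of arity $k$ and put $F_a=\{x:f(a,\dots,a,x)=x\}$. The sets $F_a$ are independent and identically distributed. Each contains $x$ with probability $w_x$, independently for different $x$. Because $\sum_x w_x<\infty$ and each $w_x<1$, each $F_a$ is almost surely finite and equals any given finite set with positive probability. Hence the $F_a$ are almost surely exactly the finite sets.

Let $\theta_1$ say that every entity lies in some $F_a$ with $F_a\subseteq V(F_a)$. Let $\theta_2$ say that every entity lies in some $F_a$ with $V(F_a)\subseteq F_a$. Both are first-order. Almost surely, $\theta_1$ says that $K=\mathbb N$, and $\theta_2$ says that each entity generates a finite substructure. Now apply Theorem 2. ■

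For one binary function with the weights (1), the sentence $\theta_1\wedge\theta_2$ therefore has probability 1 when $c=1/\pi$ and probability 0 for every other $c$.

## 6 Random Structures and Probabilistic Languages

Much of the theory of countably infinite random structures concerns predicates. Jaeger (1998) extends the classical picture to non-recursive relational Bayesian networks, whose random variables are Boolean. Ackerman, Freer and Patel (2016) characterize the structures whose isomorphism classes carry a measure invariant under permutations of the domain. Conley, Jahel and Panagiotopoulos (2024) do the same for quasi-invariant measures. Their condition is that, apart from a fixed finite set, no tuple has algebraic elements other than its own entries. For $k\ge2$ the worlds $M_C$ violate this condition, because the finite sets $F_a$ are definable from $a$. Thus they cannot be produced by either construction.

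Whether independent samples of an infinite random graph are isomorphic has been studied for geometric models (Bonato and Janssen, 2011; Balister et al., 2018) and for non-constant edge probabilities (Kostana, Swaczyna and Widz, 2026). Theorem 2 answers this question for functions with independent, identically distributed values.

The closest earlier work on typical infinite algebras uses other notions of typicality. Goldstern (2008) shows that, in the sense of Baire category, almost every countable algebra is the Fraïssé limit of the finite algebras. For one binary operation that limit has infinitely many idempotents, whereas under every $P_w$ there are only finitely many. Khoussainov (2014) studies algorithmic randomness within classes of finitely generated algebras. On finite domains with uniform values, Lynch (1985) proves a convergence law for unary functions. Compton, Henson and Shelah (1987) show that it fails for a binary function. The coding of finite sets in Corollary 6 is in the spirit of their use of random structure to simulate second-order quantifiers.

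Several proof ideas have precedents. The exploration in Theorem 1*a* is familiar from random automata (Carayol and Nicaud, 2012). Triangular recurrences resembling equation (2) below are used to count acyclic automata (Liskovets, 2006). Back-and-forth arguments over closed finite sets come from Hrushovski (1993), and were applied to sparse random structures by Baldwin and Shelah (1997). To my knowledge, the last passage identity for general vocabularies, the trichotomy, the threshold and the learning dichotomy are new.

## 7 Summary and Discussion

Under the independent prior on a finite vocabulary, the weights on identifiers influence the unlabeled world in one of two ways. Light weights affect only the probabilities of countably many finite cores, and all remaining structure is the same for all of them. Critical and heavy weights are recorded in the world in full, and every entity acquires a definite description. A modeler who wants identifiers to act as mere labels should therefore choose light weights. Geometric weights are light for every finite vocabulary. A given power law ceases to be light when a function of sufficiently high arity is added.

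Two questions remain open. Theorem 3 does not give a deterministic test for every sequence of weights; for example, it does not classify all weights with $w_j\sim c^*j^{-k}$. Also, the proof of Theorem 1 relies on independence of the cells, and it is not known what replaces the identity when function-valued random variables have parents.

## Appendix A: Proofs

### A.1. Proof of Theorem 1

***Proof of 1a*:** Start a list with the elements of $A$. At stage $n=|A|,|A|+1,\dots$, reveal the unrevealed cells over the first $n$ entries, in a fixed order, and append each new value to the list. Stop if the list then has length $n$.

Each cell is chosen on the basis of earlier values only, so the revealed values are independent draws from $w$. After stage $n$, exactly $m(n)$ cells have been revealed, and the list is $U_n(A)$. The process stops at stage $\tau(A)$, if at all, and the complete list is $\langle A\rangle$. ■

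***Proof of 1b*:** Fix $R$ with $A\subseteq[R]$. For $A\subseteq S\subseteq T\subseteq[R]$, put

$$\kappa(S,T)=P\big(S\cup([R]\cap\{X_1,\dots,X_{m(|T|)-m(|S|)}\})=T\big),$$

$$\eta(S)=P\big([R]\cap U_{|S|}(A)=S\big).$$

Note that $\kappa(S,S)=1$. The plan is to show that the world and the sequence of draws give solutions of the same triangular system.

*The world.* Call $T$ an *extension* of $S$ if $S\subseteq T\subseteq[R]$ and each element of $T\setminus S$ is the value of a cell that is over $T$ but not over $S$. Unions of extensions are extensions, so there is a largest one, $J(S)$. The event $J(S)=S$ depends only on cells that are not over $S$. Let $q(S)$ be its probability.

We claim that $J(S)=T$ if and only if both of the following hold:

(*i*) $T$ consists of $S$ together with those values in $[R]$ taken by cells over $T$ but not over $S$;

(*ii*) $J(T)=T$.

If $J(S)=T$, then (*i*) follows from maximality. So does (*ii*), because an extension of $T$ is an extension of $S$. Conversely, (*i*) implies $T\subseteq J(S)$. Each element of $J(S)\setminus T$ is the value of a cell over $J(S)$ and not over $S$, and by (*i*) this cell is not over $T$. Thus $J(S)$ is an extension of $T$, and (*ii*) gives $J(S)=T$.

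Events (*i*) and (*ii*) depend on disjoint sets of cells, and (*i*) has probability $\kappa(S,T)$. Therefore

$$\sum_{T:\,S\subseteq T\subseteq[R]}\kappa(S,T)\,q(T)=1. \tag{2}$$

Let $K^R$ be the largest subset of $[R]$ supported over $A$. The same argument shows that $K^R=S$ if and only if $S=A\cup([R]\cap V(S))$ and $J(S)=S$. Hence

$$P(K^R=S)=\eta(S)\,q(S). \tag{3}$$

*The draws.* For $n\ge|S|$, put $Y_n=S\cup([R]\cap\{X_1,\dots,X_{m(n)-m(|S|)}\})$. Let $q'(S)$ be the probability that $|Y_n|<n$ for all $n>|S|$.

There is a last $n\ge|S|$ with $|Y_n|\ge n$, since $n=|S|$ qualifies and no $n>R$ does. For this $n$ we have $|Y_n|\le|Y_{n+1}|\le n$, so $|Y_n|=n$. Decomposing according to the value $T$ of $Y_n$, and using independence of the later draws, shows that $q'$ also satisfies (2). Because $\kappa(S,S)=1$, downward induction on $|S|$ gives $q'=q$.

Let $\lambda_R$ be the last $n\ge|A|$ with $|[R]\cap U_n(A)|\ge n$. The same decomposition gives

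$$P\big([R]\cap U_{\lambda_R}(A)=S\big)=\eta(S)\,q'(S).$$

By (3), the sets $K^R$ and $[R]\cap U_{\lambda_R}(A)$ have the same distribution. As $R\to\infty$, the first increases to $K(A)$. Also $\lambda_R$ increases to $\lambda(A)$, so the second increases to $U_{\lambda(A)}(A)$. ■

### A.2. Light Weights

Bounds on $K(A)$ will be needed uniformly over sets $A$ of a given size. This requires ruling out the possibility that $W_n$ is eventually negative but returns infinitely often to a fixed level. The tool is Kakutani's (1948) theorem: two product measures with equivalent factors are equivalent if the squared Hellinger distances between the factors have a finite sum. It suffices that the relative entropies have a finite sum.

***Lemma 7*:** If $w$ is light, then $W_n\to-\infty$ almost surely.

***Proof*:** For $k=1$ this follows from U1, so let $k\ge2$. Make the draws at the arrival times $s_1<s_2<\cdots$ of an independent unit-rate Poisson process. The times $T_j$ at which the values $j$ first appear are then independent exponential variables with rates $w_j$. Put $D(t)=\#\{j:T_j\le t\}$, so that $D_i=D(s_i)$.

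Almost surely, $|s_i-i|\le i^{3/5}$ for all large $i$. With $t_n=m(n)-m(n)^{3/5}$, lightness therefore gives

$$D(t_n)<n\quad\text{for all large }n,\text{ almost surely.} \tag{4}$$

Lightness, U1 and the monotonicity of $\Psi$ also give $\Psi(t)=O(t^{1/k})$.

Put $\beta=1-2/(3k)$ and $h(t)=t+(1+t)^\beta-1$. The variable $T_j'=h^{-1}(T_j)$ has density $w_jh'(t)e^{-w_jh(t)}$. The relative entropy of the law of $T_j$ with respect to that of $T_j'$ is

$$\int_0^\infty\big(h'(t)-1-\log h'(t)\big)\,w_je^{-w_jt}\,dt\;\le\;\int_0^\infty(1+t)^{-4/(3k)}\,w_je^{-w_jt}\,dt.$$

The sum of the right side over $j$ is $\int_0^\infty(1+t)^{-4/(3k)}\,d\Psi(t)$, which is finite because $\Psi(t)=O(t^{1/k})$. By Kakutani's theorem, (4) also holds with the $T_j'$ in place of the $T_j$. That is, almost surely $D(h(t_n))<n$ for all large $n$.

Fix $\ell\ge1$. We have

$$h(t_n)=m(n)+(1+o(1))\,m(n)^\beta,\qquad s_{m(n+\ell)}\le m(n)+O(n^{k-1})+O(m(n)^{3/5}),$$

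where the first estimate uses $\beta>3/5$. Since also $k\beta>k-1$, it follows that $h(t_n)\ge s_{m(n+\ell)}$ for large $n$. Hence $D_{m(n+\ell)}<n$, or $W_{n+\ell}<-\ell$, for all large $n$. ■

For light weights, $\Lambda_\ell=\max\{n:W_n\ge-\ell\}$ is thus almost surely finite. If $|A|\le\ell$, then $\lambda(A)\le\Lambda_\ell$. By Theorem 1, $K(A)$ is almost surely finite, and

$$P_w\big(K(A)\not\subseteq A\cup[R]\big)\le\varepsilon(\ell,R):=P\big(X_i>R\text{ for some }i\le m(\Lambda_\ell)\big). \tag{5}$$

The bound does not depend on $A$ and tends to zero as $R\to\infty$. The core is almost surely nonempty, because $W_1\ge0$.

***Definition 5*:** A *pattern* over a finite nonempty set $A$ concerns the cells and atoms over $A\cup\{*\}$ that have the placeholder $*$ as an argument. It assigns a value in $A$ to each such cell and a truth-value to each such atom. An entity $b\notin A$ *realizes* the pattern if these assignments are correct when $b$ replaces $*$. A world is *generic* if:

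*5a.* The core is nonempty, and $K(A)$ is finite for every finite $A$.

*5b.* For every closed $A$ and every pattern over $A$, there are infinitely many $b$ that realize the pattern and for which $A\cup\{b\}$ is closed. ■

***Lemma 8*:** If $w$ is light, the world is almost surely generic.

***Proof*:** Condition 5*a* was shown above. Closed sets contain the core, so they are almost surely nonempty. Fix a finite nonempty $A$, an element $a_0\in A$, and a pattern over $A$. Let $H$ be the event that $A$ is closed but 5*b* fails for this pattern. There are countably many choices, so it suffices to show $P_w(H)=0$.

Take $R$ with $A\subseteq[R]$, and put $\varepsilon=\varepsilon(|A|+1,R)$. For $b>R$, define two events:

- $G_b$: the entity $b$ realizes the pattern, and every other cell over $[R]\cup\{b\}$ having $b$ as an argument takes value $a_0$.
- $B_b$: the set $K(A\cup\{b\})$ is not contained in $[R]\cup\{b\}$.

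The $G_b$ involve disjoint sets of cells and atoms. They are independent, with a common probability $\gamma>0$. Conditioning on $G_b$ amounts to overwriting finitely many atoms, and finitely many cells with values in $A$. By K4 and (5),

$$P_w(G_b\cap B_b)\le\gamma\varepsilon. \tag{6}$$

Suppose $A$ is closed, $G_b$ holds and $B_b$ fails. Then $S=K(A\cup\{b\})$ is a subset of $[R]\cup\{b\}$ and is supported over $A\cup\{b\}$. Cells over $S$ having $b$ as an argument take values in $A$. So each element of $S\setminus(A\cup\{b\})$ is the value of a cell over $S\setminus\{b\}$. This means that $S\setminus\{b\}$ is supported over $A$, and therefore equals $A$. Thus $A\cup\{b\}$ is closed.

It follows that on $H$, the event $G_b$ implies $B_b$ for all large $b$. By the strong law of large numbers, almost surely on $H$ the set of $b$ for which $G_b\cap B_b$ holds has density $\gamma$. Fatou's lemma and (6) give $\gamma P_w(H)\le\gamma\varepsilon$. Now let $R\to\infty$. ■

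***Lemma 9*:** Let $M$ and $M'$ be generic. Every isomorphism from a closed set of $M$ onto a closed set of $M'$ extends to an isomorphism from $M$ onto $M'$. Every entity outside the core of $M$ has an infinite orbit under automorphisms.

***Proof*:** Let $A\subsetneq B$ be closed. The set $B$ is not supported over $A$, so some $b\in B\setminus A$ is not in $V(B)$. Any set $S$ supported over $B\setminus\{b\}$ lies in $K(B)=B$. Then $b\notin V(S)$, and so $b\notin S$. Hence $B\setminus\{b\}$ is closed. Since $V(B)\subseteq B\setminus\{b\}$, the entity $b$ realizes a pattern over $B\setminus\{b\}$.

By induction, $B$ is reached from $A$ by a chain of closed sets, each obtained from its predecessor by adding one entity that realizes a pattern.

Let $g$ be an isomorphism from a closed set $A$ onto a closed set of $M'$, and let $x$ be an entity of $M$. Take such a chain from $A$ to $K(A\cup\{x\})$, which is closed by K3. Condition 5*b* in $M'$ extends $g$ along the chain, one entity at a time, keeping its range closed. The same can be done in the reverse direction, and back-and-forth gives the first claim.

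If $x\notin K$, a chain from $K$ to $K(\{x\})$ adds $x$ to some closed set $A$. By 5*b*, infinitely many $b$ realize the same pattern over $A$ with $A\cup\{b\}$ closed. For each of them, the map fixing $A$ and sending $x$ to $b$ extends to an automorphism. ■

***Proof of Theorem 2a*:** The core of a generic world is closed. By Lemma 9, generic worlds with isomorphic cores are isomorphic. Let $M_C$ be a generic world with core $C$, if there is one. By Lemmas 8 and 9, it remains only to show that every surjective $C$ occurs with positive probability for every light $w$. This also proves that $M_C$ exists, since light weights exist: $w_j=2^{-j}$ has $\Psi(t)=O(\log t)$ and is light by U1.

We use the fact that overwriting finitely many fixed independent coordinates with fixed possible values carries an event of positive probability into an event of positive probability.

Let $C$ have domain $S=[s]$. Choose $n_0>s$ with $P(\lambda(S)<n_0)>0$, and overwrite the first $m(n_0)$ draws with the value 1. This makes $U_n(S)=S$ for $n\le n_0$ and enlarges no $U_n(S)$. Hence $P(\lambda(S)=s)>0$, and by Theorem 1 the set $S$ is closed with positive probability.

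Now overwrite the cells and atoms over $S$ with those of $C$. By K4, $S$ remains closed, and it becomes self-supporting. Then $S\subseteq K\subseteq K(S)=S$, so the core is $C$. ■

### A.3. Critical and Heavy Weights

***Proof of Theorem 2b*:** Here $k\ge2$, and almost surely $W_n\ge0$ infinitely often. Thus $\lambda(\varnothing)=\infty$, and Theorem 1 gives $K=\mathbb N$ almost surely.

*Recovering the weights.* List the cells over each finite set in a fixed order. Let $Q$ be any set of sequences of length $m(s)$. The expected number of self-supporting sets of size $s$ whose sequence of cell values lies in $Q$ is

$$\sum_{|S|=s}P\big(S\subseteq\{X_1,\dots,X_{m(s)}\},\ (X_1,\dots,X_{m(s)})\in Q\big)\;\le\;m(s)^s\,P\big((X_1,\dots,X_{m(s)})\in Q\big). \tag{7}$$

Taking $Q$ to be all sequences shows that each $K_n$ is almost surely finite. The $K_n$ are then self-supporting and increase to $\mathbb N$.

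Next take $Q$ to be the sequences in which the frequency of $j$ differs from $w_j$ by more than $\delta$. By Hoeffding's inequality, the bound in (7) is at most $2m(s)^se^{-2\delta^2m(s)}$. This is summable in $s$, because $m(s)\ge s^2$ and $m(s)^s=e^{O(s\log s)}$. Let $\hat w_j^{(n)}$ be the fraction of cells over $K_n$ that take value $j$. By the Borel–Cantelli lemma, almost surely

$$\hat w_j^{(n)}\to w_j\quad\text{for every }j. \tag{8}$$

Call a world *regular* if the $K_n$ are finite, increase to $\mathbb N$, and satisfy (8). Isomorphisms preserve the sets $K_n$. Hence an isomorphism between regular worlds preserves the weight of each entity. In particular, it permutes each finite set $E_\delta=\{j:w_j\ge\delta\}$.

*No automorphisms.* Fix $f$ of arity $k$ and entities $a\ne b$. Let $E=E_\delta$ contain both, and put $e=|E|$. An automorphism of a regular world that sends $a$ to $b$ induces a permutation $\sigma$ of $E$ such that

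$$f(\bar x)=a\ \Rightarrow\ f(\sigma\bar x)=b\qquad\text{for all }\bar x\in E^k. \tag{9}$$

Fix $\sigma$. From a cycle of length $\ell$ of its action on $E^k$, one can choose at least $\ell/3$ tuples $\bar x$ such that the sets $\{\bar x,\sigma\bar x\}$ are disjoint. This gives at least $e^2/3$ independent instances of (9), each failing with probability at least $w_a(1-w_b)$. The probability that some $\sigma$ satisfies (9) is thus at most

$$e!\,\big(1-w_a(1-w_b)\big)^{e^2/3},$$

which tends to zero as $\delta\to0$. Almost surely, then, the only automorphism is the identity.

*Isomorphism classes are null.* It suffices to consider the class of a regular world $M_0$. Let $E^*$ be the set of entities of maximum weight, and let $p\in(0,1)$ be its total weight. Consider the table recording whether $f(\bar x)\in E^*$, for $\bar x\in E^k$. In a regular world isomorphic to $M_0$, this table is one of at most $e!$ permuted copies of the table of $M_0$. This event has probability at most $e!\max(p,1-p)^{e^2}$, which tends to zero as $\delta\to0$.

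*Definitions of entities.* Work in a regular world with no nontrivial automorphism. Regard $K_n$ as a finite relational structure, by replacing each function with its graph. An embedding carries self-supporting sets to self-supporting sets of the same size. Therefore every embedding of $K_n$ into the world is an automorphism of $K_n$, and it restricts to an automorphism of $K_i$ for each $i\le n$.

Fix an entity $a$. If every $K_n$ containing $a$ had an automorphism moving $a$, König's lemma would give an automorphism of the world moving $a$. So for some $n$ with $a\in K_n$, every embedding of $K_n$ into the world fixes $a$. The statement "there is an embedding of $K_n$ that sends $a$ to $x$" is an existential formula in $x$ without parameters, and it defines $a$. ■

***Proof of Theorem 2c*:** Suppose $w$ is light or critical, and let $A$ be finite. Almost surely, $W_n\le0$ infinitely often and every element of $A$ is eventually drawn. Hence $\tau(A)<\infty$, and $\langle A\rangle$ is finite by Theorem 1.

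Suppose $w$ is heavy. By Theorem 1, the probability that $[\ell]$ generates $\mathbb N$ is at least the probability that $W_n>0$ for all $n\ge\ell$. This tends to 1, so almost surely some $[\ell]$ generates the world. Take $f$ of arity $k\ge2$. For $b>\ell$, consider the event that

$$f(b,\dots,b)=1\quad\text{and}\quad f(b,\dots,b,i)=i+1\ \text{ for }1\le i<\ell.$$

These events are independent and have the same positive probability. So almost surely, for every $\ell$, some $b$ generates all of $[\ell]$. ■

### A.4. Proof of Theorem 3

***Proof*:** By U1, the lower and upper limits of $D_{m(n)}/n$ are almost surely $\ell^-$ and $\ell^+$. This proves 3*a*.

For 3*b*, U3 gives $\Psi(m(n))\sim\Gamma(1-1/\alpha)(cr)^{1/\alpha}n^{k/\alpha}$. The ratio $\Psi(m(n))/n$ therefore tends to 0 if $\alpha>k$, to $\infty$ if $\alpha<k$, and to $(c/c^*)^{1/k}$ if $\alpha=k$. Apply 3*a*.

For 3*c*, put $v_j=c^*j^{-k}$. By monotonicity, $\sum_j(1-e^{-tv_j})$ differs by at most 1 from

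$$\int_0^\infty\big(1-e^{-tc^*x^{-k}}\big)\,dx=\Gamma(1-1/k)(c^*t)^{1/k}=(t/r)^{1/k}.$$

For all but finitely many $j$ we have $w_j\ge v_j/2$, and then

$$|e^{-tw_j}-e^{-tv_j}|\le t\,|w_j-v_j|\,e^{-tv_j/2}=O\big(j^{-1/2}\min(1,tj^{-k})\big).$$

Splitting the sum over $j$ at $t^{1/k}$ gives $\Psi(t)=(t/r)^{1/k}+O(t^{1/(2k)})$. Consequently

$$\Psi(m(n))=n+O(\sqrt n),\qquad \Psi(2m(n))-\Psi(m(n))\sim(2^{1/k}-1)\,n.$$

By U2, both $P(W_n>0)$ and $P(W_n<0)$ are bounded away from zero for large $n$. The first excludes light weights and the second excludes heavy weights. ■

### A.5. Proof of Theorem 4

***Proof*:** For light weights, Theorem 2*a* shows that an isomorphism-invariant event is null exactly when it contains none of the $M_C$. This proves 4*a*.

For 4*b*, use the vector $\hat w^{(n)}$ of (8), sorted into decreasing order. Set it to zero if $K_n$ is empty or infinite. The sorted vector is determined by the size of $K_n$ and the equalities among the values of its cells. Since $K_n$ is definable, the estimator is $\mathcal S$-measurable. By (8) and Scheffé's lemma, $\hat w^{(n)}\to w$ in $\ell^1$ almost surely. Sorting does not increase distances in the supremum norm, so the sorted vectors converge to the decreasing rearrangement of $w$.

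For 4*c*, rearranging the weights only relabels the world, and so does not change probabilities in $\mathcal S$. If exactly one of $w,w'$ is light, the event that $K$ is infinite separates them, by Theorem 2. This event lies in $\mathcal S$, because each condition $|K_n|\ge s$ is a sentence. If neither is light and they are not rearrangements of each other, the limit in 4*b* separates them.

For 4*d*, take the generic worlds together with the worlds in which the $K_n$ are finite and increase to $\mathbb N$. This set has probability 1 for all weights. Suppose two of its members $M,M'$ satisfy the same existential sentences. Then $K_n(M)$, regarded as a relational structure, embeds into $M'$, necessarily with image in $K_n(M')$. The same holds in reverse. Thus $K_n(M)\cong K_n(M')$ for every $n$.

If the cores are finite, they are isomorphic and both worlds are generic, so Lemma 9 applies. Otherwise both cores are $\mathbb N$. Isomorphisms between the $K_n$ restrict to isomorphisms between the $K_i$ for $i\le n$, and König's lemma gives $M\cong M'$. ■
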